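# Bounded switching and exact backpropagation for the unrolled primal-dual algorithm on polyhedral problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Unrolling the Chambolle-Pock algorithm for a polyhedral convex problem yields a network whose layers switch between finitely many affine maps. We fix the linear operator and admissible step sizes and prove that the number of switches is bounded independently of the depth and of the observation, provided that observations and iterates stay in a given bounded set. No uniqueness or strict complementarity is assumed. For linear programs in standard form, a single bound covers all costs, right-hand sides and starting points. The bound is not explicit. It implies that the output of a network of depth $L$ and its full backpropagated gradient can be computed with $O(\log L)$ operations in exact arithmetic. For smooth losses, we also determine the asymptotics of full and truncated backpropagation at every solvable instance. In speech dequantization, with a suitable convention at the kinks, both converge linearly to the same explicit matrix whenever the minimizer is unique.**

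***Index Terms*—unrolling, primal-dual algorithm, backpropagation, linear programming, degeneracy, piecewise isometries**

## I. Introduction

A variational model reconstructs a signal from an observation $x\in\mathbb R^n$ as

$$\hat y\in\operatorname*{argmin}_{y\in\mathbb R^n}\ F(Ky)+G(y-x),\tag{1}$$

and the matrix $K\in\mathbb R^{k\times n}$ can be trained to reduce a loss $\ell(\hat y)$. Throughout, $F$ and $G$ are *polyhedral*, that is, proper convex functions with polyhedral epigraphs. Our first example is the dequantization model studied by Brauer and Lorenz [1],

$$\min_y\ \|Ky\|_1\quad\text{s.t. }\|y-x\|_\infty\le\tfrac\eta2 .\tag{2}$$

Our second example is the linear program

$$\min_y\ c^\top y\quad\text{s.t. }Ky=a,\ y\ge0 .\tag{3}$$

Here $x=0$, $F$ is the indicator function of $\{a\}$, and $G$ is the cost restricted to the nonnegative orthant.

### A. Algorithm unrolling

Fix $\sigma,\tau>0$ with $\sigma\tau\|K\|^2<1$. Unrolling replaces $\hat y$ by the iterate $y^L$ of the primal-dual algorithm [2],

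$$\begin{aligned}
z_D^{l+1}&=\psi^l+\sigma K\bar y^l,&\psi^{l+1}&=\operatorname{prox}_{\sigma F^*}(z_D^{l+1}),\\
z_P^{l+1}&=y^l-\tau K^\top\psi^{l+1},&y^{l+1}&=x+\operatorname{prox}_{\tau G}(z_P^{l+1}-x),
\end{aligned}\tag{4}$$

where $\bar y^{l+1}=2y^{l+1}-y^l$. We start from $y^0=\bar y^0=x$ and $\psi^0=0$. For (3) we allow any start.

The proximal map of a polyhedral function coincides at each point with one of finitely many maps $z\mapsto\operatorname{proj}_A(z-v)$, with $A$ an affine subspace. There is one such map for each face of the epigraph. We call the sets of coincidence that have nonempty interior *cells*. The *activity pattern* of iteration $l$ records all cells of $\operatorname{prox}_{\tau G}$ that contain $z_P^l-x$ and all cells of $\operatorname{prox}_{\sigma F^*}$ that contain $z_D^l$. For (2), it tells for each entry whether it lies below, on or above each clipping threshold. For (3), it determines the support of $y^l$. A *switch* is a change of pattern between consecutive iterations.

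Backpropagation uses the linear parts $P_l$ and $D_l$ of the two proximal maps at iteration $l$. These are orthogonal projections. If an argument lies in several cells, we assume that one is selected by a fixed rule that depends only on the pattern. Starting from $\delta_P^{L+1}=\nabla\ell(y^L)$ and $\delta_D^{L+1}=\delta_D^{L+2}=0$, one computes

$$\begin{aligned}
\delta_P^l&=P_l\big(\delta_P^{l+1}+\sigma K^\top(2\delta_D^{l+1}-\delta_D^{l+2})\big),\\
\delta_D^l&=D_l\big(\delta_D^{l+1}-\tau K\delta_P^l\big)
\end{aligned}\tag{5}$$

for $l=L,\dots,1$. *Full backpropagation* [1, Lemma 1] returns

$$\mathcal G_L=\sum_{l=1}^L\sigma\delta_D^l(\bar y^{l-1})^\top-\tau\psi^l(\delta_P^l)^\top .\tag{6}$$

This equals $\nabla_K\ell(y^L)$ if no argument lies on the boundary of a cell. *Truncated backpropagation* [1] runs only $b$ steps of (5), all with $P_L$ and $D_L$, and uses $y^L$ and $\psi^L$ in the resulting $b$ terms of (6). We denote its output by $\mathcal G_{L,b}$.

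### B. Previous work and contribution

The limit formula for $\mathcal G_L$ in [1] rests on the hypothesis

$$\|\delta_P^l\|+\|\delta_D^l\|\le C\kappa^{L-l}\quad\text{for all }l\le L,\text{ with some }\kappa<1,\tag{7}$$

and the truncated scheme treats the Jacobians as constant. Other convergence results for derivatives of nonsmooth iterations assume contractivity [3], strong convexity and additional regularity [4], or nondegeneracy and a second-order condition [5]. Problem (2) is not strongly convex, and quantized data make degeneracy natural. For example, the feasible box of a silent frame has a corner at the origin. We therefore ask how often the Jacobians can change when no such assumption is made.

Under nondegeneracy, switching is known to stop for primal-dual splitting [6] and for ADMM [7], and also on infeasible linear programs [8]. Without it, the results of [9] confine late iterates of splitting methods between two strata. Lu and Yang [10] identify the nondegenerate variables of (3) and treat the remaining stage as a homogeneous system of inequalities. The motion between switches is described in [11].

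These results concern one instance at a time. Indeed, the *time* of the last switch admits no uniform bound. For (3) with $K=c=1$, small $a>0$ and a start at zero, the first switch occurs after about $1/(\sigma a)$ iterations.

Our main result, Theorem 6, is that the *number* of switches does admit a uniform bound. For (2), one bound covers any bounded set of observations. For (3), the bound depends only on $K$, $\sigma$ and $\tau$. We know of no earlier bound of this kind. Its closest relative is Sinai's bound on the number of reflections of a billiard trajectory in a polyhedral angle [12]. Theorem 7 deduces that the network can be evaluated and backpropagated exactly in $O(\log L)$ arithmetic operations. Theorem 8 gives the asymptotics of $\mathcal G_L$ and $\mathcal G_{L,b}$ and characterizes (7). Section III treats dequantization and shows two limitations.

We work with *foldings*, a notion due to Lawrence and Spingarn [13]. They linked these maps to splitting methods for polyhedral problems and studied how a single averaged orbit approaches a fixed point. See also Spingarn's finite termination theorem [14]. Section II-A, including the single-orbit Proposition 3, belongs to this line of work, and we claim no priority for it. We give full proofs because the uniform bound needs the precise form of Lemma 2.

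## II. Theoretical analysis

### A. Foldings

Let $E$ be a Euclidean space of dimension $m$. A *folding* is a continuous map $Q:E\to E$ that agrees at every point with one of finitely many distinct affine isometries $Q_i\zeta=R_i\zeta+r_i$. Along each line it is piecewise affine with unit speed, so it is nonexpansive.

The set $C_i=\{Q=Q_i\}$ is the fixed point set of the nonexpansive map $Q_i^{-1}Q$ and is therefore closed and convex. We keep only those $C_i$ that have nonempty interior and call them cells. They cover $E$ and have disjoint interiors. Each is a polyhedron, namely the intersection of half-spaces that separate it from the other cells. The *pattern* of $\zeta$ is $p(\zeta)=\{i:\zeta\in C_i\}$.

We study the orbits

$$\zeta^{l+1}=T\zeta^l+h,\qquad T=\tfrac12(\mathrm{Id}+Q),\quad h\in E,\tag{8}$$

and write $d^l=\zeta^{l+1}-\zeta^l$. The map $T$ is firmly nonexpansive, so

$$\|d^{l+1}\|^2+\|d^{l+1}-d^l\|^2\le\|d^l\|^2 .\tag{9}$$

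We use the following standard facts [15]. An orbit is bounded if and only if $T+h$ has a fixed point. In that case it converges to a fixed point $\zeta^*$, and $\sum_l\|d^l\|^2\le\|\zeta^0-\zeta^*\|^2$.

A positively homogeneous folding is called *conic*. Its cells are cones, and all $r_i$ vanish. For any folding $Q$ and any $o\in E$, the directional derivative $Q^o$ of $Q$ at $o$ is a conic folding with pieces $R_i$ and cells $\mathbb R_+(C_i-o)$, $i\in p(o)$. Denote its patterns by $p^o$. If $o+\zeta$ shares a cell with $o$, then

$$Q(o+\zeta)=Qo+Q^o\zeta\qquad\text{and}\qquad p^o(\zeta)=p(o+\zeta)\cap p(o).\tag{10}$$

The first identity holds because $Q$ is affine on the shared cell, and the second follows from the first.

**Lemma 1.** *Let $Q$ be a conic folding and $V=\bigcap_iC_i$.*

*(a) We have $\langle Q\zeta,Q\zeta'\rangle\ge\langle\zeta,\zeta'\rangle$ for all $\zeta,\zeta'$.*

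*(b) The set $V$ is a subspace and contains every subspace that lies in a cell. For $v\in V$ we have $p(\zeta+v)=p(\zeta)$ and $Q(\zeta+v)=Q\zeta+Qv$.*

*(c) There is $\omega\in E$ with $\langle\omega,Q\zeta\rangle\ge\operatorname{dist}(\zeta,V)$ for all $\zeta$.*

*Proof.* Part (a) holds because $Q$ is nonexpansive and preserves norms. Put $\phi(\zeta,\zeta')=\langle Q\zeta,Q\zeta'\rangle-\langle\zeta,\zeta'\rangle\ge0$. If $\phi(\zeta,\cdot)$ vanishes identically, then letting $\zeta'$ range over $C_j$ gives $R_j^*Q\zeta=\zeta$ for every $j$. Hence $\zeta\in V$.

The set $V$ consists of the points at which all $R_i$ agree, so it is a subspace. Each cell is a convex cone containing $V$. Thus $C_i+V=C_i$, which gives the two identities in (b). If $\zeta$ and $-\zeta$ lie in one cell, then $\phi(-\zeta,\cdot)=-\phi(\zeta,\cdot)$. Both sides must vanish, and so $\zeta\in V$.

For (c), let $\omega_0$ be the integral of $Q$ over the unit ball. Then $\langle\omega_0,Q\zeta\rangle$ is the integral of $\phi(\zeta,\cdot)$ over that ball. This function of $\zeta$ is continuous, positively homogeneous, nonnegative, and positive outside $V$. On $V$ it is linear and hence zero. By (b), it is invariant under translations in $V$. By compactness, a multiple of $\omega_0$ satisfies (c). □

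Let $U$ be the largest subspace of $V$ that is invariant under the $R_i$. These maps are orthogonal, so $U^\perp$ is invariant too. By Lemma 1(b), the orthogonal projection onto $U^\perp$ commutes with $Q$ and preserves patterns. Restricting $Q$ to $U^\perp$ gives a conic folding for which $U=\{0\}$. We call such a folding *reduced*.

For a reduced folding there is a constant $C$ with

$$\|\zeta\|\le C\sum_{j=0}^{m-1}\operatorname{dist}(T^j\zeta,V)\qquad\text{for all }\zeta.\tag{11}$$

Indeed, suppose that the sum vanishes. All pieces agree on $V$, so by the Cayley-Hamilton theorem the points $T^j\zeta$ with $j<m$ span an invariant subspace of $V$. Thus $\zeta=0$, and (11) follows by homogeneity and compactness.

**Lemma 2.** *Let $Q$ be a reduced conic folding. If $T^l\zeta\to0$, then $T\zeta=0$.*

*Proof.* The points whose orbits under $T$ tend to zero form an invariant cone, which is closed because $T$ is nonexpansive. On its unit vectors, $\|T^l\cdot\|$ decreases to zero, and it does so uniformly by Dini's theorem. Hence $\zeta^l=T^l\zeta$ decays geometrically, and $\sum_l q^l\|\zeta^l\|$ has radius of convergence $q^*>1$.

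Fix $q_0\in(1,q^*)$ and let $q\in[q_0,q^*)$. Since $Q\zeta^j=2\zeta^{j+1}-\zeta^j$, the sums

$$Z=\sum_{j\ge0}q^j\zeta^{l+j}\qquad\text{and}\qquad Y=\sum_{j\ge0}q^jQ\zeta^{l+j}$$

satisfy $Y=(2/q-1)Z-(2/q)\zeta^l$. Expanding the squares and using Lemma 1(a) gives $\|Z\|\le\|Y\|$. Consequently,

$$\|Y\|\le\frac{2/q}{1-|2/q-1|}\,\|\zeta^l\|=\max\Big\{1,\frac1{q-1}\Big\}\|\zeta^l\| .$$

By (11) and Lemma 1(c),

$$s_l:=\sum_{j\ge l}q^j\|\zeta^j\|\le Cm\sum_{j\ge l}q^j\langle\omega,Q\zeta^j\rangle=Cm\,q^l\langle\omega,Y\rangle\le C'q^l\|\zeta^l\|,$$

where $C'>1$ is independent of $l$ and $q$. The right-hand side equals $C'(s_l-s_{l+1})$. Thus $s_{l+1}\le(1-1/C')s_l$, and therefore $q^*\ge q/(1-1/C')$. Letting $q\uparrow q^*$ shows that $q^*=\infty$. Now $q\|\zeta^1\|\le s_0\le C'\|\zeta^0\|$ for all large $q$, so $\zeta^1=0$. □

**Proposition 3.** *If an orbit (8) of a folding converges to $\zeta^*$, then $p(\zeta^l)=p(\zeta^*)$ for all large $l$.*

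*Proof.* Cells are closed, so $p(\zeta^l)\subseteq p(\zeta^*)$ for all $l$ from some $l_0$ on. By (10), the points $\zeta^l-\zeta^*$ with $l\ge l_0$ form an orbit for $Q^{\zeta^*}$ with $h=0$ and the same patterns. By Lemma 2, their projections onto $U^\perp$ vanish for $l>l_0$. Hence these points lie in $U$, and thus in every cell of $Q^{\zeta^*}$. □

### B. A uniform bound on the number of switches

A *phase* of an orbit is a maximal run of consecutive points with the same pattern. The map $T_i=\frac12(\mathrm{Id}+R_i)$ is normal, and its eigenvalues lie on the circle $|\lambda-\frac12|=\frac12$. Let $\Pi_i$ be the orthogonal projection onto $\ker(\mathrm{Id}-R_i)$. Then there is $\gamma\in(0,1)$ with $\|T_i^j-\Pi_i\|\le\gamma^j$ for all $i$ and all $j\ge0$.

Whenever $\zeta^l\in C_i$, we have

$$\Pi_id^l=\Pi_i(\tfrac12r_i+h)=:v_i .\tag{12}$$

Thus the *drift* $v_i$ is the same at every visit of the orbit to $C_i$. In a phase that starts at time $s$ and lies in $C_i$, we have $d^{s+j}=T_i^jd^s$. As long as the indices belong to the phase, this gives

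$$\|d^{s+j}-v_i\|\le\gamma^j\|d^s\|,\qquad\|d^{s+j+1}-d^{s+j}\|\le\gamma^j\|d^{s+1}-d^s\| .\tag{13}$$

**Theorem 4.** *For every folding $Q$ and every bounded set $B\subset E$ there is $N$ such that each orbit (8) contained in $B$ has at most $N$ switches, whatever $h$ is. If $Q$ is conic, one $N$ serves for all $h$ and all orbits, bounded or not.*

The idea is that an orbit with many switches must keep revisiting a fixed family of cells. If its steps are short compared with its distance from one of them, it moves almost along a straight line and cannot keep returning. Otherwise, rescaling produces an orbit that contradicts Lemma 2.

*Proof.* **Step 1: a minimal family of cells.** A *segment* is a finite run of consecutive points of one of the orbits in question. Suppose that the claim fails. Choose an inclusion-minimal index set $\mathcal I$ such that segments whose patterns are all contained in $\mathcal I$ can have arbitrarily many switches. From now on we consider only such segments.

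By minimality, there is $\nu\ge1$ such that every segment with exactly $\nu$ switches meets every $C_i$ with $i\in\mathcal I$. We call such a segment a *block*, and we let consecutive blocks share an endpoint. Put

$$\rho(\zeta)=\max_{i\in\mathcal I}\operatorname{dist}(\zeta,C_i).$$

The path length of a block is at least the value of $\rho$ at its first point. We distinguish two cases.

*Case A: the cells $C_i$, $i\in\mathcal I$, have no common point.* Then $Q$ is not conic, so the orbits lie in $B$. By compactness, $\rho\ge\rho_B>0$ on $B$. We set $\vartheta=1$.

*Case B: they have a common point.* Choose $o$ in the relative interior of their intersection. By (10), subtracting $o$ turns our segments into segments for $Q^o$, with new vectors $h$ and unchanged patterns. The cells of $Q^o$ indexed by $\mathcal I$ intersect in a subspace, which equals $V$ by Lemma 1(b). We then project onto $U^\perp$, which again preserves patterns.

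In Case B we may therefore assume that $Q$ is conic and reduced and that $\rho$ vanishes exactly on $V$. The set $B$ plays no further role in this case. Since $Q$ is reduced, $\ker(\mathrm{Id}-R_i)\cap V=\{0\}$. By homogeneity and compactness, there is $\vartheta\in(0,1]$ with

$$\rho(\zeta)\ge\vartheta\operatorname{dist}(\zeta,V)\ \text{ for all }\zeta,\qquad\rho(v)\ge\vartheta\|v\|\ \text{ for }v\in\textstyle\bigcup_i\ker(\mathrm{Id}-R_i).\tag{14}$$

**Step 2: straight motion cannot last.** We claim that there is $r$ such that, for $v=v_i\ne0$, the inequality

$$\|d^l-v\|\le\tfrac\vartheta2\|v\|\tag{15}$$

cannot hold throughout $r$ consecutive blocks.

In Case A, (15) implies $\langle d^l,v\rangle/\|v\|\ge\|d^l\|/3$. Each block then advances by at least $\rho_B/3$ in the direction of $v$. Any $r>3\operatorname{diam}(B)/\rho_B$ will do.

In Case B, take an integer $r'>4/\vartheta^2$ and $r=2r'+3$, and suppose that (15) holds on $r$ consecutive blocks. Let $\rho_0=\rho(\zeta^s)$ be the least value of $\rho$ on these blocks. Each block takes at least $\max\{1,\rho_0/(2\|v\|)\}$ steps. The first or the last block is separated from time $s$ by at least $r'$ blocks. Suppose it is the last one. The other case is the same with $-v$ in place of $v$.

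By (14), there is $j\in\mathcal I$ with $\operatorname{dist}(v,C_j)\ge\vartheta\|v\|$. The set $C_j$ is a cone and $C_j+V=C_j$. For every time $t$ in the last block, we obtain

$$\begin{aligned}\operatorname{dist}(\zeta^t,C_j)&\ge(t-s)\operatorname{dist}(v,C_j)-(t-s)\tfrac\vartheta2\|v\|-\operatorname{dist}(\zeta^s,V)\\&\ge r'\max\Big\{1,\frac{\rho_0}{2\|v\|}\Big\}\frac\vartheta2\|v\|-\frac{\rho_0}\vartheta>0 .\end{aligned}$$

So this block misses $C_j$, a contradiction.

**Step 3: short steps force straight motion.** We claim that there is $\Lambda$ with

$$\rho(\zeta^l)\le\Lambda\|d^l\|\tag{16}$$

whenever the segment has at least $(r+2)\nu$ switches after time $l$.

Suppose that (16) fails at such a time, and consider $r+2$ consecutive blocks starting there. Note that $d^l\neq0$, since switches follow. The first block has path length greater than $\Lambda\|d^l\|$ and splits into $\nu+1$ phases. By (9) and (13), a phase with $t$ points in $C_i$ contributes at most $t\|v_i\|+\|d^l\|/(1-\gamma)$ to this length. Hence one of these phases satisfies

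$$t\|v_i\|\ge\Lambda'\|d^l\|,\qquad\Lambda'=\frac\Lambda{\nu+1}-\frac1{1-\gamma}.$$

Take $\Lambda$ so large that $\Lambda'>0$, and write $v=v_i\ne0$. Since $t\gamma^{t-1}\le1/(1-\gamma)$, the last time $s$ of this phase satisfies

$$\|d^s-v\|\le\gamma^{t-1}\|d^l\|\le\varepsilon\|v\|,\qquad\varepsilon=\frac1{(1-\gamma)\Lambda'} .$$

By (12), $d^s-v$ is orthogonal to $v$, so $\|d^s\|^2\le(1+\varepsilon^2)\|v\|^2$.

The last of the $r+2$ blocks returns to $C_i$. At that visit the step has length at least $\|v\|$, again by (12). Step lengths do not increase, so $\|d^j\|\ge\|v\|$ up to the start of that block. From time $s$ up to this point, (9) therefore yields $\|d^{j+1}-d^j\|\le\varepsilon\|v\|$.

There are at most $(r+1)\nu+1$ phases in this time span. Summing the second estimate in (13) within each phase, and adding one increment per switch, gives

$$\|d^j-v\|\le\Big(1+\big((r+1)\nu+1\big)\frac{2-\gamma}{1-\gamma}\Big)\varepsilon\|v\|$$

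on the $r$ middle blocks. The numbers $r$, $\nu$, $\gamma$ and $\vartheta$ do not depend on $\Lambda$. For large $\Lambda$ we thus obtain (15), contrary to Step 2.

**Step 4: conclusion.** By Step 3, there are arbitrarily long segments on which (16) holds and $d^l\ne0$.

In Case A, we have $\|d^l\|\le\operatorname{diam}(B)/\sqrt{l+1}$, because the squared step lengths are nonincreasing and sum to at most $\operatorname{diam}(B)^2$. For large $l$ this contradicts $\rho_B\le\Lambda\|d^l\|$.

In Case B, index each of these segments from $l=-1$. Positive scalings and translations in $V$ preserve (16) and the form (8), with a different $h$. We may thus assume that $\|d^0\|=1$ and $\zeta^0\perp V$. Then $\|\zeta^0\|\le\Lambda/\vartheta$, and $h=\zeta^0+d^0-T\zeta^0$ is bounded too.

Passing to a convergent subsequence of $(\zeta^0,h)$, we obtain an infinite orbit with $\|d^0\|=1$ and

$$\operatorname{dist}(\zeta^l,V)\le\frac\Lambda\vartheta\|d^l\|\le\frac\Lambda\vartheta\qquad\text{for all }l\ge0 .$$

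It still has a predecessor $\zeta^{-1}$, because the range of $T$ is a finite union of polyhedra and hence closed.

Since $\|T^j\zeta^l-\zeta^{l+j}\|\le j\|h\|$, inequality (11) shows that this orbit is bounded. It therefore converges to a fixed point $\zeta^*$, and $\zeta^*\in V$ because $d^l\to0$. By Lemma 1(b),

$$\zeta^{l+1}-\zeta^*=T(\zeta^l-\zeta^*)\qquad\text{for all }l\ge-1 .$$

Lemma 2 gives $\zeta^0=\zeta^*$, which contradicts $\|d^0\|=1$. □

### C. The primal-dual algorithm

We use the proximal point form of (4) due to He and Yuan [16]. Put

$$M=\begin{pmatrix}\mathrm{Id}/\tau&-K^\top\\-K&\mathrm{Id}/\sigma\end{pmatrix},\qquad S=\begin{pmatrix}0&K^\top\\-K&0\end{pmatrix},\qquad\Phi(u_1,u_2)=G(u_1)+F^*(u_2).$$

The matrix $M$ is positive definite. With $u^l=(y^l-x,\psi^{l+1})$ and $h=M^{-1}(0,Kx)$, the optimality conditions of the two proximal steps read

$$M(u^l+h-u^{l+1})-Su^{l+1}\in\partial\Phi(u^{l+1}).\tag{17}$$

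Hence $\zeta^l=u^l+h$ satisfies $\zeta^{l+1}=T\zeta^l+h$. Here $T=(M+S+\partial\Phi)^{-1}M$ is the continuous map that performs one iteration for $x=0$.

**Lemma 5.** *The map $2T-\mathrm{Id}$ is a folding for the inner product defined by $M$. Its cells correspond bijectively to pairs of cells of $\operatorname{prox}_{\tau G}$ and $\operatorname{prox}_{\sigma F^*}$. The point $\zeta^l$ lies in a cell if and only if $(z_P^{l+1}-x,z_D^{l+2})$ lies in the corresponding pair.*

*Proof.* Let $\mathcal P=\operatorname{prox}_{\tau G}\times\operatorname{prox}_{\sigma F^*}$ and $\Gamma=\operatorname{diag}(\tau\,\mathrm{Id},\sigma\,\mathrm{Id})$. Given $(\zeta,u)$, put

$$s=M(\zeta-u)-Su,\qquad\xi=u+\Gamma s .$$

The conditions $u=T\zeta$, $s\in\partial\Phi(u)$ and $u=\mathcal P\xi$ are equivalent. So the linear bijection $(\zeta,u)\mapsto(\xi,u)$ maps the graph of $T$ onto the graph of $\mathcal P$. For $\zeta=\zeta^l$ it gives $\xi=(z_P^{l+1}-x,z_D^{l+2})$.

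For either map, cells correspond to the affine subspaces of dimension $n+k$ in which the graph has nonempty relative interior. Linear bijections preserve this property. The cells of $\mathcal P$ are products of cells, which proves the correspondence.

Now take differences of two points in one cell. The linear parts of both proximal maps are orthogonal projections, so $\Delta u^\top\Delta s=0$. Since $S$ is skew, this gives $\Delta u^\top M(\Delta\zeta-\Delta u)=0$. Equivalently, $\|2\Delta u-\Delta\zeta\|_M=\|\Delta\zeta\|_M$. □

**Theorem 6.** *Fix $K$ and step sizes with $\sigma\tau\|K\|^2<1$.*

*(a) For polyhedral $F$ and $G$ and every bounded set $\mathcal B$ there is $N$ such that each run of (4) with $(x,y^l,\psi^l)\in\mathcal B$ for all $l$ has at most $N$ switches. For (2), this covers all observations in any given bounded set.*

*(b) There is $N=N(K,\sigma,\tau)$ such that (4), applied to (3), has at most $N$ switches for every $c$, every $a$ and every start. Infeasible and unbounded programs are included.*

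*(c) If $F$ and $G$ are polyhedral and (1) has a finite optimal value, then $(y^l,\psi^l)$ converges to a saddle point $(y^*,\psi^*)$. For all large $l$, the activity pattern equals that of the limits $z_P^*=y^*-\tau K^\top\psi^*$ and $z_D^*=\psi^*+\sigma Ky^*$.*

*Proof.* In (a), the observation enters (17) only through $h$, and all $\zeta^l$ lie in one bounded set. By Theorem 4 and Lemma 5, the primal and the dual part of the pattern each change a bounded number of times.

In (b), we move the linear terms of $G$ and $F^*$ to the left-hand side of (17). Then $h=-M^{-1}(c,a)$, and $\Phi$ becomes the indicator function of $\mathbb R^n_+\times\mathbb R^k$. The proximal arguments and their cells are translated by the same vector. The resulting folding is conic and independent of $c$ and $a$, so the second statement of Theorem 4 applies.

In (c), linear programming duality provides a saddle point, and saddle points correspond to fixed points of (17). The claim follows from Proposition 3 and Lemma 5. □

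In the setting of (a), only $O(L^N)$ pattern sequences of length $L$ can occur. The number of affine pieces of $x\mapsto y^L$ on these observations is therefore polynomial in the depth. Moreover, for each observation, the last $b$ Jacobians all equal the frozen ones used in [1], except for at most $Nb$ values of $L\ge b$.

### D. Backpropagated gradients

**Theorem 7.** *In the setting of Theorem 6(a), both $y^L$ and $\mathcal G_L$ can be computed exactly with one evaluation of $\nabla\ell$ and $O(\log L)$ arithmetic operations and comparisons of real numbers. The constant depends on $F$, $G$, $K$, $\sigma$, $\tau$ and $\mathcal B$, but not on $x$ or $L$.*

*Proof.* The number of phases is bounded, so it suffices to process each phase in $O(\log L)$ operations.

First, the points with a given pattern form a convex set. To see this, let $o$ lie strictly between $\zeta$ and $\zeta'$ with $p(\zeta)=p(\zeta')$. Then $p(\zeta)\subseteq p(o)$. The line spanned by $\zeta-o$ lies in one cell of $Q^o$, and hence in all of them by Lemma 1(b). Now (10) gives $p(o)=p(\zeta)$.

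*Forward pass.* Consider a phase in $C_i$, and continue it indefinitely with the affine piece of $C_i$. The continuation agrees with the true orbit up to and including the first point with a different pattern. One step removes the transient in $\ker T_i$. After that step, the continuation has the form

$$\hat\zeta^t=o+tv_i+T_i^te,\qquad t\ge0,$$

where $e$ lies in the invariant subspace that belongs to the non-real eigenvalues of $T_i$.

Let $\chi$ be the monic polynomial that has these eigenvalues as simple roots. It is positive on $\mathbb R$. By Pólya's theorem [17], multiplying a polynomial that is positive on $[0,\infty)$ by a sufficiently high power of $1+s$ makes all its coefficients positive. So $\chi$ has a multiple $\mu(s)=\sum_{j=0}^w\mu_js^j$ with $w>\deg\chi$, all $\mu_j>0$ and $\mu(1)=1$. With $\bar\mu=\mu'(1)>0$, we get

$$\sum_j\mu_j\hat\zeta^{t'+j}=o+(t'+\bar\mu)v_i\qquad\text{for all }t'\ge0 .$$

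Given $t$, let $\pi$ be the polynomial of degree at most $\deg\chi+1$ that satisfies $\pi(1)=\pi'(1)=0$ and agrees with $s^t$ at the roots of $\chi$. Its coefficients $\pi_j$ are $O(\gamma^t)$, and $\sum_j\pi_j\hat\zeta^j=T_i^te$. For $\bar\mu\le t\le t'$ and $\lambda=1-(t-\bar\mu)/t'\ge\bar\mu/t$, it follows that

$$\hat\zeta^t=\sum_{j=0}^w(\lambda\mu_j+\pi_j)\hat\zeta^j+(1-\lambda)\sum_{j=0}^w\mu_j\hat\zeta^{t'+j}.$$

This is a convex combination for all $t\ge t_0$, where $t_0\ge w$ depends only on $T_i$.

We check the points up to time $t_0$ directly. If the phase has not ended by then, it lasts until time $t'+w$ if and only if $\hat\zeta^{t'},\dots,\hat\zeta^{t'+w}$ have its pattern. We find the largest such $t'\le L$ one binary digit at a time, using repeated squares of the affine map. This takes $O(\log L)$ operations.

*Backward pass.* While the activity pattern is constant, the vector $(y^l,y^{l-1},y^{l-2},\psi^l,1)$ evolves forward by a fixed matrix. Likewise, $(\delta_P^l,\delta_D^l,\delta_D^{l+1})$ evolves backward by a fixed matrix. Both can be propagated across $t$ such iterations by repeated squaring. The contribution of these iterations to (6) is a linear function of a sum $\sum_{j=0}^{t-1}A_1^jXA_2^{t-1-j}$. This sum is the upper right block of

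$$\begin{pmatrix}A_1&X\\0&A_2\end{pmatrix}^{t},$$

which also takes $O(\log L)$ operations. □

We now fix one instance as in Theorem 6(c) and let $L\to\infty$. From some $l_0$ on, $P_l=P$ and $D_l=D$ are the projections selected at the limit. Put $\tilde K=DKP$, and let $\Pi$ be the orthogonal projection onto $\operatorname{ran}P\cap\ker\tilde K$. Define

$$g=\nabla\ell(y^*),\qquad H=-(\tilde K^+)^\top g\,(y^*)^\top,\qquad\kappa=\sqrt{1-\sigma\tau s_{\min}^2}\,.$$

Here $\tilde K^+$ is the pseudoinverse and $s_{\min}$ is the least nonzero singular value of $\tilde K$. If $\tilde K=0$, we take $\kappa=\frac12$.

**Theorem 8.** *Let $F$ and $G$ be polyhedral, let (1) have a finite optimal value, and let $\nabla\ell$ be locally Lipschitz continuous. Then there is a linear map $\mathcal E$ such that, for $L\ge l_0$ and $b\ge1$,*

$$\mathcal G_L=H-\tau L\,\psi^*(\Pi g)^\top+\mathcal E(\Pi g)+O(L\kappa^L),\tag{18}$$

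$$\mathcal G_{L,b}=H-\tau b\,\psi^*(\Pi g)^\top+O(\kappa^b+b\kappa^L).\tag{19}$$

*The constants depend on the instance. In particular, $\mathcal G_L$ converges if $\psi^*=0$ or $\Pi g=0$, and it grows linearly otherwise. Hypothesis (7) holds if and only if $\Pi g=0$.*

*Proof.* Let $g^L=\nabla\ell(y^L)$. Starting from $\alpha_0=Pg^L$ and $\beta_0=\beta_{-1}=0$, define

$$\alpha_{j+1}=\alpha_j+\sigma\tilde K^\top(2\beta_j-\beta_{j-1}),\qquad\beta_{j+1}=\beta_j-\tau\tilde K\alpha_{j+1}.\tag{20}$$

By (5), $\delta_P^l=\alpha_{L+1-l}$ and $\delta_D^l=\beta_{L+1-l}$ for $l_0\le l\le L$. We have $\alpha_j-\Pi g^L\in\operatorname{ran}\tilde K^\top$ and $\beta_j\in\operatorname{ran}\tilde K$.

Along a pair of singular vectors with singular value $s>0$, the components satisfy

$$\alpha_j=\frac{\beta_{j-1}-\beta_j}{\tau s},\qquad\beta_{j+1}=(1-\sigma\tau s^2)(2\beta_j-\beta_{j-1})\qquad(j\ge1).$$

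The two characteristic roots are distinct and have modulus $\sqrt{1-\sigma\tau s^2}$. Hence $\alpha_j-\Pi g^L$ and $\beta_j$ are $O(\kappa^j)$, uniformly in $L$. Summing the two equations in (20) over $j\ge0$ and using the range conditions gives

$$\sum_{j\ge1}(\alpha_j-\Pi g^L)=0,\qquad\sigma\sum_{j\ge1}\beta_j=-(\tilde K^+)^\top g^L .\tag{21}$$

For large $l$, we have $y^l-y^*=P(z_P^l-z_P^*)$ and $\psi^l-\psi^*=D(z_D^l-z_D^*)$. So the pair $(\psi^l-\psi^*,y^l-y^*)$ eventually satisfies (20) with $\tilde K$ and $\tilde K^\top$ exchanged. Its kernel components are constant and tend to zero, so they vanish. Therefore $y^l-y^*$, $\psi^l-\psi^*$ and $g^l-g$ are $O(\kappa^l)$.

Together with (21), this proves (19). It also shows that the terms with $l\ge l_0$ in (6) sum to

$$H-\tau\Big(\sum_{l=l_0}^L\psi^l\Big)(\Pi g)^\top+O(L\kappa^L).$$

The sum in parentheses equals $L\psi^*$ plus a constant vector, up to $O(\kappa^L)$. The terms with $l<l_0$ are a fixed linear function of

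$$(\delta_P^{l_0},\delta_D^{l_0},\delta_D^{l_0+1})=(\Pi g,0,0)+O(\kappa^L).$$

This proves (18). The last display also shows that (7) forces $\Pi g=0$. Conversely, if $\Pi g=0$, the estimates above give (7) both for $l\ge l_0$ and for $l<l_0$. □

## III. Dequantization and examples

For (2), both proximal maps clip componentwise. Their Jacobians are diagonal, with entry one strictly inside the clipping interval and zero strictly outside. At an endpoint, we choose **zero in the primal step and one in the dual step**. Put

$$I=\{i:(Ky^*)_i=0\},\qquad J=\{j:|y_j^*-x_j|<\tfrac\eta2\}.$$

**Corollary 9.** *Use this convention, and let $\nabla\ell$ be locally Lipschitz continuous. For every $K$ and $x$ for which (2) has a unique minimizer $y^*$, hypothesis (7) holds, and*

$$\mathcal G_L=H+O(L\kappa^L),\qquad\mathcal G_{L,b}=H+O(\kappa^b+b\kappa^L)$$

*for large $L$. The rows of $H$ outside $I$ vanish, and the rows in $I$ form the matrix $-(K_{IJ}^+)^\top g_J\,(y^*)^\top$.*

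*Proof.* We have $|z_{D,i}^*|\le1$ exactly for $i\in I$, and $|z_{P,j}^*-x_j|<\eta/2$ exactly for $j\in J$. By Theorem 6(c), $D$ and $P$ are the coordinate projections onto $I$ and $J$.

Let $u\in\operatorname{ran}P\cap\ker\tilde K$. For small $|t|$, the point $y^*+tu$ is feasible, and the objective is affine in $t$. By optimality it is constant, and uniqueness gives $u=0$. So $\Pi=0$, and Theorem 8 applies. □

The limit has rank at most one and depends neither on the step sizes nor on the dual solution that the algorithm selects. If $K_{IJ}$ is square, $H$ is the result of implicitly differentiating $(Ky)_I=0$ with the entries outside $J$ held fixed. Otherwise, $H$ comes from a least-squares solution of the differentiated equations, and it can differ from the bilevel gradient.

**Example 10.** Take $\eta=1$, $x=(1,\frac32)$ and

$$K=\begin{pmatrix}2&-2\\1&-1\\0&1\end{pmatrix}.$$

The unique minimizer is $y^*=(1,1)$, with $I=\{1,2\}$ and $J=\{1\}$. For every $K'$ near $K$, the first row dominates the slope in $y_1$, and the minimizer is $(-K'_{12}/K'_{11},1)$. The bilevel loss is thus differentiable and does not depend on the second row of $K'$. However, the second row of $H$ is $-\frac15g_1(1,1)$.

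The next example shows that Theorem 6 fails once $G$ has a quadratic term.

**Example 11.** Take $K=(\frac12,\frac12)$, $\sigma=\tau=1$ and $x=(1,0)$. Let $F$ be the indicator function of $\{0\}$, and let $G(u)=\frac{1-\varepsilon}{2\varepsilon}u_2^2$ for $u_2\ge0$ and $G(u)=\infty$ otherwise. The state $(y_1,y_2,\psi)=(y^l,\psi^{l+1})$ evolves by

$$y_2^+=\varepsilon\max\{y_2-\tfrac\psi2,0\},\qquad\begin{pmatrix}y_1^+\\\psi^+\end{pmatrix}=A\begin{pmatrix}y_1\\\psi\end{pmatrix}+\begin{pmatrix}0\\y_2^+-\frac12y_2\end{pmatrix},\qquad A=\begin{pmatrix}1&-\frac12\\\frac12&\frac12\end{pmatrix}.$$

Since $A$ is invertible, the set of nonzero states with $|y_2|\le\sqrt\varepsilon\,\|(y_1,\psi)\|$ is invariant for small $\varepsilon>0$. It contains the initial state. Over any eight consecutive iterations, $(y_1,\psi)$ therefore follows an orbit of $A$ with relative error $O(\sqrt\varepsilon)$.

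On an orbit of $A$, one of any two consecutive values of $|\psi|$ is at least a fixed fraction of the norm, and $A^6=-\frac{27}{64}\mathrm{Id}$. Hence $y_2-\psi/2$ takes both signs in every such window, and the algorithm switches infinitely often.

## IV. Conclusion

On polyhedral problems, the primal-dual algorithm changes its activity pattern only a bounded number of times. For a fixed operator and fixed admissible step sizes, one bound covers all runs in a given bounded set, and one bound covers all linear programs in standard form. This makes the arithmetic cost of exact backpropagation logarithmic in the depth. The final pattern determines whether the gradients converge and whether the decay hypothesis of [1] holds, also at degenerate instances.

The bound comes from a compactness argument and depends on $K$, and our statements assume exact arithmetic. Theorem 7 therefore describes the dependence on the depth and does not by itself promise a practical speedup. An explicit bound in terms of the dimension and of condition numbers of $K$ remains open.
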